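# A SHORT PROOF OF THE GENERALIZATION BOUNDS FOR PARAMETERIZED GROUP EQUIVARIANT CONVOLUTIONAL NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper bounds the generalization error of group equivariant convolutional networks whose filters are expanded in a fixed basis. Its proof builds covers layer by layer and then applies Dudley's entropy integral and the empirical Rademacher bound. We give a one-page proof that needs only Hoeffding's inequality for a single function and Markov's inequality. If one network generalizes badly, then a whole shrunken copy of the parameter set fails Hoeffding's estimate, whereas the expected volume of the failing parameters is small. The proof uses no covers, symmetrization or chaining. It applies to every data distribution, depends on the inputs only through their observed norms, and reduces the leading constant from $12$ to $1/\sqrt2$.

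## 1 INTRODUCTION

Group equivariant convolutional networks share each filter among its transformed copies (Cohen & Welling, 2016). To accommodate transformations that do not preserve the pixel grid, one can expand the filters in continuous basis functions, such as circular harmonics (Weiler et al., 2018) or Fourier modes (Xie et al., 2022), and learn the coefficients. The resulting models are called parameterized group equivariant CNNs (PG-CNNs).

Anonymous (2026), which we call the source paper, bounds the generalization error of a PG-CNN with $P$ coefficients, trained on $n$ examples, by

$$\frac4n+12\sqrt{\frac{P\Delta}{n}}+3\sqrt{\frac{\ln(2/\delta)}{2n}}$$

with probability at least $1-\delta$. The factor $\Delta$ is logarithmic in the coefficient bounds, the spectral norms of the basis, and the norm of the training inputs. The proof takes five lemmas and two imported theorems on empirical processes.

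Any proof has to deal with two difficulties. The bound is uniform over a continuum of networks. It also involves only the norms of the *observed* inputs, although the data distribution may have unbounded support. The standard tools for these are covering numbers and symmetrization, respectively. We show that neither is needed.

- **An elementary proof.** Uniformity follows from the fact that shrinking a body in $\mathbb R^P$ by a factor $t$ multiplies its volume by $t^P$. To handle unbounded inputs, we choose $t$ from the distribution and bound it in terms of the sample by one application of Hoeffding's inequality.
- **Both main theorems, with smaller constants.** The same argument gives Theorems 4.3 and 4.4 of the source paper, with $1/\sqrt2$ in place of $12$ and $2$ in place of $3$.

Section 2 discusses earlier proofs and the ideas we borrow. Section 3 defines the networks. Section 4 states the results and compares the proofs, and Section 5 concludes. Appendices A and B contain the complete argument.

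## 2 RELATED WORK

**Parameter-counting bounds for convolutional networks.** The source paper follows the layerwise covering scheme of Bartlett et al. (2017), as Lin & Zhang (2019) did for ordinary CNNs. Long & Sedghi (2020) instead show that the loss is Lipschitz in the parameters, by changing one layer at a time, and then apply covering-based theorems. They assume bounded inputs and leave the constants unspecified. Our Lemma 4.1 combines their replacement argument with the Cauchy–Schwarz estimate of the source paper. The shortest earlier route we know from a Lipschitz estimate to a uniform bound is a finite net, Hoeffding's inequality and a union bound; see Şimşekli et al. (2020) and the survey of Leroux et al. (2026, Section 3.1). That result assumes a Lipschitz constant valid for all inputs. The standard route to a sample-dependent constant is empirical Rademacher complexity (Mohri et al., 2018).

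**Volume arguments and brackets.** Shrinking a convex parameter set towards one of its points is the device of Blum & Kalai (1999) for universal portfolios. Hazan et al. (2007) used it for general convex sets. Replacing a union bound by a bound on the expected measure of the bad hypotheses is the constant-volume case of Occam's hammer (Blanchard & Fleuret, 2006, Proposition 2). The same step underlies the fractional covers of Alon et al. (2021, Lemma 9.13), and Li & Xu (2026) develop generalization bounds for deep networks from the prior mass of balls. Subtracting a Lipschitz envelope from a function is the classical construction of a lower bracket (van der Vaart, 1998, Example 19.7). Our contribution is to combine these ideas with a choice of scale that gives the sample-dependent theorem directly.

## 3 BACKGROUND

### 3.1 Parameterized group equivariant convolutional networks

Throughout, $\|\cdot\|$ is the Euclidean norm of an array. Layer $l\in\{1,\dots,L\}$ has a finite group $G_l$, $N_l$ basis functions and $M_l$ independently parameterized filters. It maps $C_{l-1}$ channels to $C_l=M_l|G_l|$ channels. Let $B^l_{k,g}$ be the matrix of convolution with the $k$-th basis function, transformed by $g\in G_l$ and sampled on the grid. On an input $z=(z_1,\dots,z_{C_{l-1}})$, the output channel $(i,g)$ is

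$$f_l(w^l,z)_{i,g}=\sum_{j=1}^{C_{l-1}}\sum_{k=1}^{N_l}w^l_{i,j,k}\,B^l_{k,g}z_j,\qquad 1\le i\le M_l,\quad g\in G_l. \tag{1}$$

The activation $\sigma_l$ is $c_l$-Lipschitz and satisfies $\sigma_l(0)=0$. The network $F_w$ is the composition of the blocks $z\mapsto\sigma_l(f_l(w^l,z))$ for $l=1,\dots,L$. Given radii $W_l>0$, its coefficients range over the convex body

$$\Theta=\{w=(w^1,\dots,w^L):\|w^l\|\le W_l\text{ for all }l\}\subset\mathbb R^P,\qquad P=\sum_{l=1}^LN_lM_lC_{l-1}.$$

The source paper treats two cases of (1). Its *general* PG-CNNs have $M_l=1$ (its equation (19)). Its *practically adopted* PG-CNNs have $G_l=G$ and $M_l=C_l/|G|$ (its equation (35)).

### 3.2 Loss and complexity parameters

The loss $\mathcal L$ is measurable, takes values in $[0,1]$, and is $\alpha$-Lipschitz in its first argument. Put $\ell_w(x,y)=\mathcal L(F_w(x),y)$. The examples $(x_1,y_1),\dots,(x_n,y_n)$ are i.i.d. from an arbitrary distribution. For a bounded measurable function $\varphi$, write

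$$\operatorname{gap}(\varphi)=\mathbb E\,\varphi(x,y)-\frac1n\sum_{i=1}^n\varphi(x_i,y_i).$$

Fix $\delta\in(0,1)$, write $\ln_+a=\ln\max\{1,a\}$, and set

$$D_l=\Big(\sum_{g\in G_l}\sum_{k=1}^{N_l}\|B^l_{k,g}\|_{\mathrm{op}}^2\Big)^{1/2},\qquad A=\alpha L\prod_{l=1}^Lc_lW_lD_l.$$

In the source paper, $R$ is an upper bound on $\|X\|=(\sum_i\|x_i\|^2)^{1/2}$, and

$$\Delta=\ln(3\alpha\sqrt n\,LR)+\sum_{l=1}^L\ln(c_lW_lD_l)=\ln(3\sqrt n\,AR).$$

## 4 MAIN RESULTS

### 4.1 Generalization bound for general PG-CNNs

The architecture enters the proof only through the following estimate.

**Lemma 4.1.** *If $u,w\in\Theta$ and $\|u^l-w^l\|\le rW_l$ for every $l$, then for all $(x,y)$,*

$$|\ell_u(x,y)-\ell_w(x,y)|\le rA\|x\|.$$

The volume argument turns this into a bound for every network of the form (1).

**Theorem 4.2.** *For any data distribution, with probability at least $1-\delta$, every $w\in\Theta$ satisfies*

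$$\operatorname{gap}(\ell_w)\le\frac4n+\sqrt{\frac{P\,\ln_+\!\big(A\sum_{i=1}^n\|x_i\|\big)}{2n}}+2\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

The main theorem of the source paper is an immediate consequence.

**Corollary 4.3** (Anonymous, 2026, Theorem 4.3)**.** *Consider general PG-CNNs, with the convention $|G_0|=C_0$. With probability at least $1-\delta$, for every $w\in\Theta$ and every $R\ge\|X\|$ with $\Delta\ge0$,*

$$\operatorname{gap}(\ell_w)\le\frac4n+\frac{12}{\sqrt n}\sqrt{\Delta\sum_{l=1}^LN_l|G_{l-1}|}+3\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

All three statements are proved in Appendix B.

**Remark 1.** The condition $\Delta\ge0$ is implicit in the original statement, which takes its square root. When $\Delta<0$, Theorem 4.2 gives the bound with $\Delta$ replaced by $0$. The number $R$ may be fixed in advance or computed from the sample. No boundedness or moment assumption is made on the inputs.

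**Remark 2.** Appendix C.2 of the source paper bounds the empirical Rademacher complexity by $4/n+12\sqrt{P\Delta/n}$, and its Lemma A.2 doubles that quantity. As written, that argument therefore gives the constants $8$ and $24$. Corollary 4.3 shows that the stated constants $4$ and $12$ are nevertheless valid.

### 4.2 Generalization bound for practically adopted PG-CNNs

For the second model, only the value of $P$ changes. The source paper denotes the radii $W_l$ by $B_l$ in this case.

**Corollary 4.4** (Anonymous, 2026, Theorem 4.4)**.** *Consider practically adopted PG-CNNs. With probability at least $1-\delta$, for every $w\in\Theta$ and every $R\ge\|X\|$ with $\Delta\ge0$,*

$$\operatorname{gap}(\ell_w)\le\frac4n+\frac{12}{\sqrt n}\sqrt{\Delta\sum_{l=1}^L\frac{N_lC_lC_{l-1}}{|G|}}+3\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

The proof is in Appendix B.3.

### 4.3 Comparison with earlier proofs

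Every route in Table 1 needs a Lipschitz estimate such as Lemma 4.1, so the table lists what each needs in addition. The second row is the shortest proof of the sample-dependent bound that we can assemble from standard results.

*Table 1: Ingredients of the proofs.*

| Route | Geometric input | Probabilistic input | Allows $R=\Vert X\Vert$ |
|---|---|---|---|
| Source paper | Covering bound for balls, composition of covers across layers | Symmetrization, McDiarmid's inequality, Dudley's integral | Yes |
| One net and Rademacher complexity | Covering bound for balls | Symmetrization, McDiarmid's inequality, Massart's lemma | Yes |
| One net and a union bound | Covering bound for balls | Hoeffding's inequality, union bound | No |
| This paper | $\operatorname{vol}(t\Theta)=t^P\operatorname{vol}(\Theta)$ | Hoeffding's inequality, Markov's inequality | Yes |

The covering bound for balls is itself proved by choosing a maximal separated set and comparing volumes. We compare volumes directly with the set of bad parameters, so the separated set and the net are never constructed.

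The third row applies if $\|X\|\le R$ is assumed to hold almost surely for a fixed $R$. By independence, this forces $\|x\|\le R/\sqrt n$ almost surely. In that special case our proof also shortens, to Step 3 of Appendix B.2 alone. One takes $t=\min\{1,1/(\sqrt nAR)\}$ and uses $\ell_u$ in place of $b_u$, since Lemma 4.1 then gives $|\operatorname{gap}(\ell_u)-\operatorname{gap}(\ell_w)|\le4/n$ for all $u\in(1-t)w+t\Theta$.

## 5 CONCLUSION

The generalization bounds for PG-CNNs follow from one Lipschitz estimate and a comparison of volumes. The group, the channel widths and the number of basis functions determine the dimension $P$. The spectral norms and coefficient bounds determine how far the parameter set must be shrunk, which is why they appear only inside a logarithm. The dependence on $P$ and $n$ is the same as in the source paper, with a shorter proof and smaller constants.

## A CONCENTRATION FOR A SINGLE FUNCTION

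Apart from basic measure theory, we use one published result.

**Lemma A.1** (Hoeffding, 1963, Theorem 1)**.** *If $\varphi$ is a fixed measurable function with values in $[0,1]$, then for every $\eta>0$,*

$$\Pr[\operatorname{gap}(\varphi)>\eta]\le e^{-2n\eta^2}.$$

## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of Lemma 4.1

For any coefficient array $v$, the triangle inequality and Cauchy–Schwarz over the pairs $(j,k)$ in (1) give

$$\|f_l(v,z)_{i,g}\|^2\le\Big(\sum_{j,k}v_{i,j,k}^2\Big)\Big(\sum_k\|B^l_{k,g}\|_{\mathrm{op}}^2\Big)\|z\|^2.$$

(This remains true if $g$ also permutes the input channels.) Summing over $(i,g)$ gives $\|f_l(v,z)\|\le D_l\|v\|\,\|z\|$.

Put $\lambda_l=c_lW_lD_l$. Since $f_l$ is bilinear, the $l$-th block of any network in $\Theta$ fixes $0$ and is $\lambda_l$-Lipschitz. Moreover, replacing $w^l$ by $u^l$ changes the value of this block at $z$ by at most $r\lambda_l\|z\|$.

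Pass from $w$ to $u$ one layer at a time. When layer $l$ is replaced, its input has norm at most $\lambda_1\cdots\lambda_{l-1}\|x\|$, and the later blocks multiply the change by at most $\lambda_{l+1}\cdots\lambda_L$. Each of the $L$ replacements therefore changes the loss by at most $\alpha r\lambda_1\cdots\lambda_L\|x\|=rA\|x\|/L$. ∎

### B.2 Proof of Theorem 4.2

Let $s=\sqrt{\ln(2/\delta)/(2n)}$, so that $e^{-2ns^2}=\delta/2$.

**Step 1: Choose the scale.** Put $h_t(x,y)=\min\{1,4tA\|x\|\}$. By dominated convergence, $\mathbb Eh_t$ is continuous in $t$, and it vanishes at $t=0$. Let $t$ be the largest number in $(0,1]$ such that

$$\mathbb Eh_t\le s+\frac4n. \tag{2}$$

This number does not depend on the sample. If $t<1$, then equality holds in (2), and Lemma A.1 shows that with probability at least $1-\delta/2$,

$$\frac4n=\mathbb Eh_t-s\le\frac1n\sum_ih_t(x_i,y_i)\le\frac{4tA}n\sum_i\|x_i\|.$$

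Hence, whether $t<1$ or $t=1$, with probability at least $1-\delta/2$,

$$\ln(1/t)\le\ln_+\Big(A\sum_i\|x_i\|\Big). \tag{3}$$

**Step 2: Shrink the parameter set.** For $u,w\in\Theta$, define

$$b_u=\max\{0,\ \ell_u-2tA\|x\|\},\qquad\Theta_w=(1-t)w+t\Theta.$$

The function $b_u$ takes values in $[0,1]$, and $\Theta_w\subseteq\Theta$ by convexity. If $u\in\Theta_w$, then $\|u^l-w^l\|\le2tW_l$ for all $l$, so $|\ell_u-\ell_w|\le2tA\|x\|$ by Lemma 4.1. Together with $0\le\ell_w\le1$, this gives $0\le\ell_w-b_u\le h_t$. By (2),

$$\operatorname{gap}(\ell_w)\le\operatorname{gap}(b_u)+s+\frac4n\qquad\text{for all }w\in\Theta,\ u\in\Theta_w. \tag{4}$$

**Step 3: Compare volumes.** Let $\mu$ be the uniform probability measure on $\Theta$, so that $\mu(\Theta_w)=t^P$ for every $w$. Put

$$\eta=s+\sqrt{\frac{P\ln(1/t)}{2n}},\qquad U=\{u\in\Theta:\operatorname{gap}(b_u)>\eta\}.$$

The function $b_u(x,y)$ is jointly measurable in $(u,x,y)$, so Fubini's theorem and Lemma A.1 give

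$$\mathbb E\,\mu(U)=\int_\Theta\Pr[\operatorname{gap}(b_u)>\eta]\,d\mu(u)\le e^{-2n\eta^2}\le\frac\delta2\,t^P.$$

By Markov's inequality, $\mu(U)<t^P$ with probability at least $1-\delta/2$. On this event every set $\Theta_w$ contains a point outside $U$, so (4) gives

$$\operatorname{gap}(\ell_w)\le\eta+s+\frac4n\qquad\text{for all }w\in\Theta.$$

With probability at least $1-\delta$, this inequality and (3) both hold. Substituting (3) into $\eta$ proves the theorem. ∎

### B.3 Proof of Corollaries 4.3 and 4.4

If $R\ge\|X\|$, then Cauchy–Schwarz gives $A\sum_i\|x_i\|\le\sqrt n\,AR\le e^{\Delta}$. The factor $\ln_+(A\sum_i\|x_i\|)$ in Theorem 4.2 is therefore at most $\max\{\Delta,0\}$. For general PG-CNNs, $P=\sum_lN_l|G_{l-1}|$. For practically adopted PG-CNNs, $P=\sum_lN_lC_lC_{l-1}/|G|$. Both corollaries follow because $1/\sqrt2\le12$ and $2\le3$. ∎
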